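\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\eps}{\varepsilon}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{Toda Lattice Inequalities for Dyson Index $\beta\ge 1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Dyson index $\beta=2$, averages of ratios of spectral determinants obey a graded Toda lattice equation, which explains why quenched correlation functions factorize. We prove that the finite size form of this equation is the equality case of an inequality valid for every real $\beta\ge1$. Its direction reverses at $\beta=2$. It holds for all matrix sizes, positive masses and real flavor numbers, and for every weight on the positive half-line with finite moments. The factorized expression is thus an upper bound on the quenched disconnected susceptibility for $1\le\beta\le2$ and a lower bound for $\beta\ge2$. The result follows from inequalities that replace all three-term Pl\"ucker relations for integrals of totally nonnegative systems of functions. In that generality the restriction $\beta\ge1$ is sharp. We also treat two complex conjugate spectral parameters, for any weight on the line that defines an ensemble. For $\beta\ge2$ this gives $\Var\Tr(H-z)^{-1}\le 1/(2\operatorname{Im}z)^2$, with the best possible constant.
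\end{abstract}

\section{Introduction}

A bilinear identity relates products of two partition functions that differ by the determinants inserted in their weights. If fermionic and bosonic determinants are both allowed, their masses can be brought together, and the identity becomes a formula for a quenched correlation function. Unitary ensembles of random matrices, which have Dyson index $\beta=2$, satisfy a whole hierarchy of such identities. We ask what remains of this hierarchy at other values of $\beta$.

The use of these identities for quenching began with the exact replica calculations of Kanzieper \cite{K} and of Splittorff and Verbaarschot \cite{SV1,SV2}. The latter authors found that the microscopic correlation functions of the QCD Dirac operator factorize into a fermionic and a bosonic partition function. In \cite{SV} they traced this to a graded Toda lattice equation for supersymmetric partition functions. For matrices of finite size, the corresponding structure is a determinant formula for ratios of characteristic polynomials \cite{SF,BS}. A closely related statement is that the averages of Schur polynomials obey the Pl\"ucker relations \cite{BOS}, which are the equations of the KP hierarchy.

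Whether some version of the Toda lattice equation is available for $\beta=1$ and $\beta=4$ was left open in \cite{SV}. These two ensembles have Pfaffian structures \cite{BS,AvM}, and the one for $\beta=1$ has been used in the replica method \cite{VK}. The resulting identities contain an extra term, and for $\beta=4$ they involve squares of the determinants considered here. Bilinear identities for perfect squares $\beta$ are discussed in \cite{Sin}. These algebraic methods are tied to special integer values of $\beta$.

We show that the $\beta=2$ relations themselves, with no extra term and no change of coefficients, persist as inequalities. They have one direction for $1\le\beta\le2$ and the other for $\beta\ge2$. Theorem \ref{th:plucker} states this for all three-term Pl\"ucker relations between integrals of a totally nonnegative system of functions, and shows that there is no fixed direction when $0<\beta<1$. Theorem \ref{th:masses} specializes it to chiral ensembles with positive quark masses. Theorem \ref{th:conj} treats complex conjugate spectral parameters. The matrix size is arbitrary, and the weight need not have any regularity.

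Two consequences can be stated at once. For chiral ensembles, the factorized formula for the quenched susceptibility is an upper bound at $\beta=1$ and a lower bound at $\beta=4$. For $\beta\ge2$, the variance of the trace of the resolvent at a nonreal point never exceeds the largest value that a single eigenvalue could produce. Fluctuation bounds of this order, with unspecified constants, were proved for one-cut analytic potentials in \cite{BMP}. A different use of inequalities, based on Lorentzian polynomials \cite{BH}, has recently been made for Gaussian ensembles with $\beta\le2$ \cite{Zh}.

The proofs compare the ways of splitting $2N$ points between two copies of the ensemble. We expand products of minors in link patterns with nonnegative coefficients, an idea due to Rhoades and Skandera \cite{RS} (see also \cite{Lam}). For $\beta\ge2$ the sign then comes from the FKG inequality. For $1\le\beta\le2$ we approximate a fractional power of the Vandermonde determinant by counting lozenge tilings, and the sign comes from the fact that two disjoint paths in the plane cannot cross. This step uses Sheffield's cluster swapping \cite{Sh}. It was suggested by the height gap of the Gaussian free field \cite{SS,ALS} and by duality arguments for the six-vertex model \cite{GL}, although no result on those models is needed.

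Section \ref{sec:def} fixes the notation. The inequalities are stated in section \ref{sec:ineq} and quenched in section \ref{sec:quench}. Section \ref{sec:fluct} contains the bounds on fluctuations, and section \ref{sec:conc} some open questions. Appendix A reduces the theorems to an inequality for a single link pattern, which is proved in Appendix B.

\section{Definitions of the Ensembles and the Partition Functions}
\label{sec:def}

Let $N\ge2$ and $\beta>0$, and let $\mu$ be a $\sigma$-finite Borel measure on the real line or on the unit circle. For a finite set $A$, let $\Delta(A)$ be the product of the distances between its points, taken over unordered pairs. We write $d\mu(A)$ for the product measure on $N$-point sets, and define
\begin{equation}
\av{F}=\frac1{\mathcal Z}\int F(A)\,\Delta(A)^\beta\,d\mu(A),
\qquad \mathcal Z=\int\Delta(A)^\beta\,d\mu(A).
\end{equation}
Whenever averages are used we assume $0<\mathcal Z<\infty$. The weight $\mu$ may have atoms and may depend on $N$. The diagonal matrix with spectrum $A$ is called $H$ on the line and $U$ on the circle. For complex $F$ we put $\Var F=\av{|F-\av F|^2}$.

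By a \emph{chiral ensemble} we mean one in which $\mu$ is supported in $[0,\infty)$ and has finite moments of all orders. The nonzero eigenvalues of the Dirac operator are then $\pm i\sqrt\lambda$ with $\lambda\in A$, and the topological charge is included in $\mu$. For a mass $x>0$, the spectral determinant and the resolvent are
\begin{equation}
P(x)=\det(H+x^2),\qquad g(x)=\partial_x\log P(x)=\Tr\frac{2x}{H+x^2}.
\end{equation}
The supersymmetric and the replicated partition functions are
\begin{equation}
Z(\{x_f\}|\{y_b\})=\av{\frac{\prod_f P(x_f)}{\prod_b P(y_b)}},
\qquad Z_{n,m}(x,y)=\av{P(x)^nP(y)^m},
\end{equation}
where $n$ and $m$ are real. We drop the bar if there are no bosons. The quenched disconnected susceptibility is
\begin{equation}
\chi(x,y)=\av{g(x)g(y)}-\av{g(x)}\av{g(y)}.
\end{equation}

In the $\epsilon$-regime with $\beta=2$ and zero topological charge, the factorization of \cite{SV2,SV} reads $\chi=4xy\,Z_2Z_{-2}$. Here $Z_2$ and $Z_{-2}$ are the positively normalized partition functions of two fermions and of two bosons. The Pl\"ucker relation for the vectors $(I_0(x),xI_1(x))$ and $(K_0(x),-xK_1(x))$, taken at both masses, turns this into
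\begin{equation}
\chi(x,y)=\frac{4xy}{(x^2-y^2)^2}\,\bigl[Z(x|y)Z(y|x)-1\bigr].
\label{fact}
\end{equation}
In this form the factorization holds for $\beta=2$ at finite $N$ as well \cite{SF,BS}. It is this form that we shall extend.

Throughout the paper,
\[
a\gtrless b\quad\text{means}\quad a\ge b\ \text{ if }\ \beta\ge2,
\qquad\text{and}\qquad a\le b\ \text{ if }\ 1\le\beta\le2 .
\]

\section{The Toda Lattice Inequalities}
\label{sec:ineq}

\subsection{An Inequality for Every Three-Term Pl\"ucker Relation}

Let $\mu$ be a measure on the line. A sequence of real Borel functions $\phi_j$ is \emph{totally nonnegative} if $\det[\phi_{j_a}(\lambda_b)]_{a,b=1}^r\ge0$ for all $r$, all $j_1<\dots<j_r$ and all $\lambda_1<\dots<\lambda_r$ in the support of $\mu$. For a set $J$ of $N$ indices, put
\begin{equation}
\tau_J=\int\det[\phi_j(\lambda)]_{j\in J,\,\lambda\in A}\;\Delta(A)^{\beta-1}\,d\mu(A),
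\end{equation}
with rows and columns in increasing order. We abbreviate $S\cup\{i,j\}$ to $Sij$.

\begin{theorem}\label{th:plucker}
Let the $\phi_j$ be totally nonnegative, with all $\tau_J$ finite. Let $S$ be a set of $N-2$ indices, and let $i<j<k<l$ be indices outside $S$. If $\beta\ge1$, then
\begin{equation}
\tau_{Sik}\,\tau_{Sjl}\ \gtrless\ \tau_{Sij}\,\tau_{Skl}+\tau_{Sil}\,\tau_{Sjk}.
\label{plucker}
\end{equation}
For each $0<\beta<1$, either side can be strictly larger than the other, for suitable $N$, $\mu$ and $\phi_j$.
\end{theorem}

The inequality is proved in the appendices. Two cases are classical. For $\beta=2$ the $\tau_J$ are the maximal minors of a moment matrix. For $\beta=1$ they are Pfaffians \cite{dB}, and the difference of the two sides is a product of partition functions with $N-2$ and $N+2$ eigenvalues, as in the Pfaff lattice \cite{AvM}.

The simplest example explains the direction. Let $N=2$, let $\mu$ be the counting measure on $\lambda_1<\dots<\lambda_4$, and let $\phi_j$ be the indicator function of $\lambda_j$. Then (\ref{plucker}) says
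\[
(a+b)^{\beta-1}\gtrless a^{\beta-1}+b^{\beta-1},\qquad
a=(\lambda_2-\lambda_1)(\lambda_4-\lambda_3),\quad b=(\lambda_4-\lambda_1)(\lambda_3-\lambda_2).
\]
Here the right side is strictly larger for every $\beta<2$.

To prove the last assertion of the theorem it remains to make the left side larger. Let $0<\beta<1$ and $N=4$. Take for $\phi_1,\dots,\phi_6$ the indicator functions of the consecutive sets
\[
\{1\},\quad\{1+\delta,2-\delta\},\quad\{2\},\quad\{2+\delta,3-\delta\},\quad\{3\},\quad\{4\},
\]
and for $\mu$ the counting measure on their union. All minors are $0$ or $1$. Choose $S=\{2,4\}$ and $(i,j,k,l)=(1,3,5,6)$. As $\delta\to0$, $\tau_J$ is of order $\delta^{(\beta-1)m}$, where $m$ is the largest number of close pairs that can be formed by taking one point from each set indexed by $J$. One finds $m=2$ for $Sik$, $m=3$ for $Sjl$, $Sij$ and $Sjk$, and $m=1$ for $Skl$ and $Sil$. The left side of (\ref{plucker}) is therefore of order $\delta^{5(\beta-1)}$. It exceeds the right side, which is of order $\delta^{4(\beta-1)}$.

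For a chiral ensemble the monomials $\phi_j=\lambda^j$, $j\ge0$, are totally nonnegative, and $\tau_J/\mathcal Z$ is the average of a Schur polynomial $s_\kappa(H)$. So for $\beta\ge1$ every three-term Pl\"ucker relation of the KP hierarchy becomes an inequality. The first is
\[
\av{s_{1}}\av{s_{21}}\gtrless\av{s_{22}}+\av{s_2}\av{s_{11}}.
\]

\subsection{A Graded Inequality for Four Masses}

\begin{theorem}\label{th:masses}
For a chiral ensemble with $\beta\ge1$ and masses $0<x_1<x_2<x_3<x_4$, put $d_{ij}=(x_j^2-x_i^2)\,Z(x_i,x_j)$. Then
\begin{equation}
d_{13}\,d_{24}\ \gtrless\ d_{12}\,d_{34}+d_{14}\,d_{23}.
\label{four}
\end{equation}
\end{theorem}

\begin{proof}
Extend $a_j=x_j^2$ to a sequence $a_1<\dots<a_{N+2}$, and set $\phi_j(\lambda)=\prod_{r\ne j}(\lambda+a_r)$. Cauchy's determinant formula shows that this system is totally nonnegative on $[0,\infty)$. With $S=\{5,\dots,N+2\}$ and $\{i,j,k,l\}=\{1,2,3,4\}$, the same formula gives
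\[
\tau_{Sij}=\mathcal Z\,\Delta(\{a_r:r\in Sij\})\,Z(x_k,x_l).
\]
Hence $\tau_{Sij}\tau_{Skl}=C\,d_{ij}d_{kl}$ for $i<j$ and $k<l$, with one constant $C>0$ for all three splittings. Now apply (\ref{plucker}).
\end{proof}

Multiplying $\mu$ by $(\lambda+y^2)^n$, with $y>0$ and $n$ real, gives another chiral ensemble. Therefore (\ref{four}) also holds in the presence of any fermionic or bosonic spectators, and their flavor numbers need not be integers.

\subsection{An Inequality for Conjugate Spectral Parameters}

\begin{theorem}\label{th:conj}
Let $\beta\ge1$. For every ensemble on the unit circle,
\begin{equation}
1-|\av{\det U}|^2\ \gtrless\ \Var\Tr U.
\label{circle}
\end{equation}
For every ensemble on the line and every $z$ with $\eta=\operatorname{Im}z>0$,
\begin{equation}
1-\left|\av{\frac{\det(H-\bar z)}{\det(H-z)}}\right|^2\ \gtrless\ 4\eta^2\,\Var\Tr\frac1{H-z}.
\label{line}
\end{equation}
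\end{theorem}

The first statement is proved in the appendices. The second follows by the substitution $u=(\lambda-\bar z)/(\lambda-z)=1+2i\eta/(\lambda-z)$. Indeed,
\begin{equation}
|u-u'|=\frac{2\eta\,|\lambda-\lambda'|}{|\lambda-z|\,|\lambda'-z|},
\label{cayley}
\end{equation}
so the image is an ensemble on the circle with the same $\beta$ and another weight.

\section{Supersymmetric Quenching of the Toda Lattice Inequality}
\label{sec:quench}

In this section the ensemble is chiral and $\beta\ge1$. The limits below are justified by dominated convergence, since all masses are positive and $\mu$ has finite moments.

\subsection{The One Point Function}

Let $G_y(x)=\av{g(x)P(y)}/\av{P(y)}$ be the partially quenched resolvent with one sea quark of mass $y$. Apply (\ref{four}) to masses $y_1<x<x'<y_2$ with one bosonic spectator of mass $x$. The two sides agree at $x'=x$. Comparing the terms of first order in $x'-x$, we obtain
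\begin{equation}
G_{y_1}(x)-G_{y_2}(x)\ \gtrless\
\frac{2x\,(y_2^2-y_1^2)}{(x^2-y_1^2)(y_2^2-x^2)}
\left[\frac{Z(y_1,y_2|x)\,Z(x)}{Z(y_1)\,Z(y_2)}-1\right]
\end{equation}
for $0<y_1<x<y_2$.

\subsection{The Two-Point Function}

\begin{corollary}\label{cor:toda}
For a chiral ensemble with $\beta\ge1$ and distinct masses $x,y>0$,
\begin{equation}
\chi(x,y)\ \gtrless\ \frac{4xy}{(x^2-y^2)^2}\,\bigl[Z(x|y)Z(y|x)-1\bigr].
\label{chi}
\end{equation}
More generally, for all nonzero real $n$ and $m$ one has the graded Toda lattice inequality
\begin{equation}
\frac1{nm}\,\partial_x\partial_y\log Z_{n,m}(x,y)\ \gtrless\
\frac{4xy}{(x^2-y^2)^2}
\left[\frac{Z_{n+1,m-1}(x,y)\,Z_{n-1,m+1}(x,y)}{Z_{n,m}(x,y)^2}-1\right].
\label{toda}
\end{equation}
\end{corollary}

\begin{proof}
Write $a_{ij}=x_j^2-x_i^2$, so that $a_{14}a_{23}=a_{13}a_{24}-a_{12}a_{34}$. With bosonic spectators of masses $x_2$ and $x_4$, inequality (\ref{four}) becomes
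\begin{multline*}
a_{13}a_{24}\bigl[Z(x_1,x_3|x_2,x_4)-Z(x_1|x_2)Z(x_3|x_4)\bigr]\\
\gtrless\ a_{12}a_{34}\bigl[Z(x_1|x_4)Z(x_3|x_2)-Z(x_1|x_2)Z(x_3|x_4)\bigr].
\end{multline*}
The bracket on the left is the covariance of $P(x_1)/P(x_2)$ and $P(x_3)/P(x_4)$. By symmetry we may assume $x<y$. Dividing by $a_{12}a_{34}$ and letting $x_2\downarrow x_1=x$ and $x_4\downarrow x_3=y$ gives (\ref{chi}). Inequality (\ref{toda}) is (\ref{chi}) for the weight $(\lambda+x^2)^n(\lambda+y^2)^m\,d\mu$.
\end{proof}

Since (\ref{toda}) holds for real flavor numbers, its replica limit needs no analytic continuation. That limit is (\ref{chi}), the result of supersymmetric quenching. Both inequalities keep their form when the Dirac eigenvalues and the masses are rescaled, and neither contains $N$. They therefore pass to any microscopic limit in which their two sides converge.

\section{Bounds on Spectral Fluctuations}
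\label{sec:fluct}

\subsection{Upper Bounds for $\beta\ge2$}

\begin{corollary}\label{cor:conc}
Consider any ensemble on the line with $\beta\ge2$. Let $z=E+i\eta$ with $\eta>0$, and let $Y=\Tr(H-z)^{-1}-\av{\Tr(H-z)^{-1}}$. For all complex $\zeta$ and all $r>0$,
\begin{equation}
\av{|Y|^2}\le\frac1{4\eta^2},\qquad
\av{e^{\operatorname{Re}(\zeta Y)}}\le e^{|\zeta|^2/(8\eta^2)},\qquad
\operatorname{Prob}\bigl(\eta|Y|\ge r\bigr)\le4e^{-r^2}.
\end{equation}
For each $N$ and $\beta\ge2$, the constants in the first two bounds are the best that hold for all weights.
\end{corollary}

\begin{proof}
The first bound follows from (\ref{line}). A factor $e^{s\operatorname{Re}(\zeta Y)}$ with $s$ real can be absorbed in $\mu$. The second derivative of $\log\av{e^{s\operatorname{Re}(\zeta Y)}}$ is a variance in the resulting ensemble, so it is at most $|\zeta|^2/(4\eta^2)$. Two integrations give the second bound. Markov's inequality, applied to $\pm\operatorname{Re}Y$ and $\pm\operatorname{Im}Y$, gives the third.

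For optimality, let $\mu$ have atoms at $E\pm\eta$ and $N-1$ further atoms whose masses tend to infinity. Choose the first two masses so that in the limit each of $E\pm\eta$ is occupied with probability $1/2$. Then $Y$ tends in distribution to $\pm1/(2\eta)$ with equal probabilities. This saturates the first bound, and it saturates the second to order $\zeta^2$ for small real $\zeta$.
\end{proof}

\subsection{Lower Bounds for $1\le\beta\le2$}

Suppose that a weight on the circle is invariant under a rotation by $\vartheta$ with $e^{iN\vartheta}\ne1$. Then $\av{\det U}=0$, and (\ref{circle}) gives
\begin{equation}
\Var\Tr U\ge1\quad(1\le\beta\le2),\qquad \Var\Tr U\le1\quad(\beta\ge2).
\end{equation}
This applies, for example, to $N$ charges on any larger number of equally spaced sites. For $1\le\beta\le2$ the lattice cannot suppress the density fluctuations of longest wavelength, whatever the filling.

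For the uniform weight it is known that $\Var\Tr U=N/[1+\beta(N-1)/2]$ (see \cite{JM}). So (\ref{circle}) is strict in this example for every $N\ge2$ and $\beta\ne2$. By (\ref{cayley}), the example also shows that the first bound of Corollary \ref{cor:conc} fails for every $\beta<2$.

\section{Conclusion}
\label{sec:conc}

The three-term bilinear identities of the unitary ensembles separate two families of inequalities, one for $1\le\beta\le2$ and one for $\beta\ge2$. For chiral ensembles with positive masses this includes the graded Toda lattice equation and the factorization of the quenched susceptibility. In the orthogonal and symplectic classes the factorized expression bounds the susceptibility from opposite sides. An inequality does not, of course, give a closed formula for the correlation functions when $\beta\neq2$.

Several questions remain. Our counterexample for $\beta<1$ concerns general totally nonnegative systems, and we have not decided whether Theorems \ref{th:masses} and \ref{th:conj} extend to that range. We have determined the sign of the difference of the two sides of (\ref{toda}), but not its size. Finally, the proofs use the ordering of the eigenvalues, so they do not apply to the complex Dirac spectrum at nonzero chemical potential.

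\setcounter{section}{0}
\renewcommand{\thesection}{Appendix \Alph{section}}

\section{Reduction to a single link pattern}

Put $p=\beta-1\ge0$. Each of our inequalities asserts the sign of an integral over two $N$-point sets $A$ and $B$. Call two such pairs equivalent if they have the same union and the same intersection. The measure $d\mu(A)\,d\mu(B)$ is invariant under exchanges of points between $A$ and $B$. It is therefore enough to determine the sign of the sum of the integrand over each equivalence class.

For subsets $A,B$ of a finite set of sites $u_i$, put $\sigma=1_A-1_B$. Then
\begin{equation}
\log[\Delta(A)\Delta(B)]=\text{const}+\frac12\sum_{i<j}\sigma_i\sigma_j\log|u_i-u_j|,
\label{energy}
\end{equation}
where the constant depends only on the class. In particular, points of $A\cap B$ contribute a constant factor. By (\ref{cayley}), passing from the line to the circle also changes $\Delta(A)\Delta(B)$ by a factor that is constant on each class.

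\medskip\noindent{\bf Link patterns.}
Fix finitely many sites on the unit circle. A \emph{link pattern} $\alpha$ consists of \emph{chords}, each joining two sites, and either no \emph{legs} or four legs, each joining a site to the center. These curves are drawn in the disc and are disjoint, except that the legs meet at the center. Number the sites used by $\alpha$ in cyclic order. Then every chord joins sites of opposite parity, and the parities of successive legs alternate.

A \emph{coloring} $\sigma$ gives each site of $\alpha$ a sign, with opposite signs at the ends of every chord. Let $\sigma^\pm$ be the sets of sites of each sign, and put $w(\sigma)=\Delta(\sigma^+)\Delta(\sigma^-)$. If there are four legs, define
\[
\eps(\sigma)=
\begin{cases}
-1&\text{if the signs of the legs alternate,}\\
+1&\text{if two adjacent legs are $+$ and the other two are $-$,}\\
0&\text{otherwise.}
\end{cases}
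\]
The following statement is proved in Appendix B.

\begin{proposition}
For every link pattern with four legs and all positions of its sites, the sum $\sum_\sigma\eps(\sigma)\,w(\sigma)^p$ over its colorings is $\le0$ if $p\ge1$, and $\ge0$ if $0\le p\le1$.
\end{proposition}

We identify a function of pairs of sets with a formal sum of symbols $[A,B]$. For a pattern $\alpha$ and a set $S$ of sites not used by $\alpha$, consider
\begin{equation}
\sum_\sigma\omega(\sigma)\,[S\cup\sigma^+,\,S\cup\sigma^-].
\label{gen}
\end{equation}
These sums generate three closed convex cones:
\begin{itemize}
\item $C_0$, from patterns without legs and $\omega=1$;
\item $C_+$, from patterns with four legs, where $\omega=1$ if all legs are $+$ and $\omega=0$ otherwise;
\item $C_\eps$, from patterns with four legs and $\omega=\eps$.
\end{itemize}
The cones depend only on the cyclic order of the sites. Each generator is supported on one class. By the Proposition and (\ref{energy}), for every $f\in C_\eps$ and every class,
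\begin{equation}
0\ \gtrless\ \sum_{(A,B)\text{ in the class}}f(A,B)\,[\Delta(A)\Delta(B)]^p .
\label{sign}
\end{equation}

For neighboring sites $k,l$, the \emph{hop} from $k$ to $l$ is the linear map that sends $[A,B]$ to the sum of the pairs obtained by moving a point of $A$, or a point of $B$, from $k$ to $l$. A move is allowed only if the set in question contains $k$ and does not contain $l$.

\begin{lemma}\label{lem:hop}
Every hop preserves each of the three cones.
\end{lemma}

\begin{proof}
Apply the hop to (\ref{gen}). Say that a site is occupied twice if it lies in $S$, and once if it is used by $\alpha$. The result is zero unless the occupations of $(k,l)$ are among the following.

For $(1,0)$, the end at $k$ moves to $l$ and keeps its sign. For $(2,1)$, the end at $l$ moves to $k$ and keeps its sign. For $(2,0)$, a chord from $k$ to $l$ is created.

For $(1,1)$, only colorings with opposite signs at $k$ and $l$ contribute, and $l$ becomes doubly occupied. If $k$ and $l$ are the ends of one chord, that chord is replaced by a factor $2$. If they lie on two chords, these merge into one. If they lie on a leg and a chord, the leg is extended to the other end of the chord and keeps its sign. If they lie on two legs, these legs are adjacent. The result is then zero, because $\omega$ sums to zero over the two ways of giving adjacent legs opposite signs. In no case is a crossing created.
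\end{proof}

\begin{lemma}\label{lem:pos}
Let $X$ consist of $2N$ points of the circle, $N\ge2$. On the splittings of $X$ into disjoint sets $A$ and $B$, the function $\Delta(A)\Delta(B)$ restricted to $|A|=N$ belongs to $C_0$. Restricted to $|A|=N+2$, it belongs to $C_+$.
\end{lemma}

The first assertion is a case of the positivity of Temperley--Lieb immanants \cite{RS}. The following argument gives both.

\begin{proof}
Take the $M$th roots of unity as sites, with $M>2N$. For $\theta_1\le\dots\le\theta_n\le\theta_1+2\pi$,
\begin{equation}
\prod_{a<b}|e^{i\theta_a}-e^{i\theta_b}|=\text{const}\cdot\det[e^{im\theta_a}],
\qquad m=-\tfrac{n-1}2,\dots,\tfrac{n-1}2 .
\label{slater}
\end{equation}
The determinant is an eigenfunction of the sum of the shifts $\theta_a\to\theta_a\pm2\pi/M$, and it vanishes when two points meet. Let $Q$ be the identity plus the sum of all hops, acting on pairs of sets of fixed sizes. Then $\Delta(A)\Delta(B)$ is a positive eigenvector of $Q$, and $Q$ is a primitive nonnegative matrix.

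Let $v$ be a generator of $C_0$ or $C_+$ with the required sizes. It is nonnegative and nonzero. By the Perron--Frobenius theorem, positive multiples of $Q^rv$ converge to $\Delta(A)\Delta(B)$ as $r\to\infty$. By Lemma \ref{lem:hop} the limit lies in the cone. Restricting it to one class proves the lemma when $X$ consists of roots of unity. The general case follows because the cones are closed.
\end{proof}

\begin{proof}[Proof of (\ref{plucker})]
Let $f_0\in C_\eps$ be the generator on the index set with doubly occupied set $S$, legs at $i,j,k,l$, and no chords. A matrix $K$ acts on formal sums by
\[
[I,J]\ \mapsto\ \sum_{A,B}\det K_{I,A}\,\det K_{J,B}\;[A,B].
\]
Let $f$ be the image of $f_0$ under $K_{j,\lambda}=\phi_j(\lambda)$. Then
\[
\iint f(A,B)\,[\Delta(A)\Delta(B)]^p\,d\mu(A)\,d\mu(B)
=2\bigl(\tau_{Sij}\tau_{Skl}+\tau_{Sil}\tau_{Sjk}-\tau_{Sik}\tau_{Sjl}\bigr).
\]
By (\ref{sign}), it suffices to show that $f\in C_\eps$ when $\lambda$ runs over a finite set.

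Add zero rows or columns to make $K$ square, and place its indices on a circle in their natural order. By the theorem of Loewner and Whitney \cite{LW}, a square matrix with nonnegative minors is a limit of products of positive diagonal matrices and matrices $1+tE_{ab}$, where $t\ge0$, $|a-b|=1$ and $E_{ab}$ is a matrix unit. The action above is multiplicative by the Cauchy--Binet formula. A positive diagonal matrix multiplies each generator by a positive number. The matrix $1+tE_{ab}$ acts as the exponential of $t$ times a hop. Hence $f\in C_\eps$ by Lemma \ref{lem:hop}.
\end{proof}

\begin{proof}[Proof of (\ref{circle})]
The average over two independent copies of
\[
D(A,B)=\Bigl|\sum_{u\in A}u-\sum_{u\in B}u\Bigr|^2-\Bigl|\prod_{u\in A}u-\prod_{u\in B}u\Bigr|^2
\]
is $2(\Var\Tr U-1+|\av{\det U}|^2)$. Removing common points of $A$ and $B$ does not change $D$, and $D=0$ if at most one point of each set remains. By (\ref{sign}), it is enough to prove that $\Delta(A)\Delta(B)D(A,B)\in C_\eps$ on the equal splittings of a set of $2N$ points, for every $N\ge2$.

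Write these points as $u_j=e^{i\theta_j}$ with $0\le\theta_1<\dots<\theta_{2N}<2\pi$, and identify them with their indices. Put $\varphi=\frac12\sum_j\sigma_j\theta_j$ and, for $j\in B$,
\[
\rho_j=\frac{\prod_{a\in A}2\sin\frac{\theta_j-\theta_a}2}{\prod_{b\in B\setminus\{j\}}2\sin\frac{\theta_j-\theta_b}2}.
\]
The sign of $\rho_j$ is $(-1)^j$. Partial fractions give
\[
e^{-i\varphi}\,\frac{\prod_{a\in A}(z-u_a)}{\prod_{b\in B}(z-u_b)}
=e^{-i\varphi}+\sum_{j\in B}\frac{i\rho_ju_j}{z-u_j}.
\]
Setting $z=0$ yields $\sum_j\rho_j=-2\sin\varphi$. The coefficient of $1/z$ at infinity yields $|\sum_j\rho_ju_j|=|\sum_j\sigma_ju_j|$. Therefore
\begin{equation}
D=\Bigl|\sum_{j\in B}\rho_ju_j\Bigr|^2-\Bigl(\sum_{j\in B}\rho_j\Bigr)^2
=-\sum_{j<k;\ j,k\in B}\rho_j\rho_k\,|u_j-u_k|^2 .
\label{D}
\end{equation}

Define $(Lf)(A,B)=\sum_{j\in B}(-1)^jf(A\cup\{j\},B\setminus\{j\})$. Let $f_+\in C_+$ be the second function in Lemma \ref{lem:pos}. Moving $j$ and $k$ from $B$ to $A$ multiplies $\Delta(A)\Delta(B)$ by $|\rho_j\rho_k|\,|u_j-u_k|^2$. So (\ref{D}) says that
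\[
\Delta(A)\Delta(B)D(A,B)=-\tfrac12(L^2f_+)(A,B).
\]

A generator of $C_+$ is a product of one factor for each chord and one factor for the legs, and $L$ is a sum of one-site operators. It annihilates each chord factor, because the two ends have opposite parity. Applied to the leg factor, $-\frac12L^2$ gives $-(-1)^{j+k}$ on the coloring whose negative legs are $j$ and $k$. This is $\eps$, because the parities of the legs alternate. Thus $-\frac12L^2f_+\in C_\eps$.
\end{proof}

\section{The inequality for a single link pattern}

Fix a pattern $\alpha$ with four legs and sites $u_1,\dots,u_{2N}$. The sites divide the circle into intervals, and $\alpha$ divides the disc into faces. Let $f_1,\dots,f_4$ be the faces at the center, in cyclic order.

A coloring with $\eps\ne0$ has total sign zero. It is therefore the sequence of jumps of an integer-valued step function $h$ on the circle, unique up to a constant. The condition on the chords says that $h$ has the same value on all intervals that border a given face. We may thus regard $h$ as a function on the faces whose values on adjacent faces differ by one. We call it a \emph{height function} and write $w(h)$ for $w(\sigma)$. Note that $w(-h)=w(h)$.

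\subsection*{The case $p\ge1$}

We use the FKG inequality \cite{FKG}. It states that if a positive weight $\pi$ on a finite distributive lattice satisfies $\pi(a\vee b)\pi(a\wedge b)\ge\pi(a)\pi(b)$, then any two increasing functions have nonnegative covariance.

By Lemma \ref{lem:pos}, $w(\sigma)=\sum_\gamma c_\gamma\,1[\sigma\text{ is a coloring of }\gamma]$, where $c_\gamma\ge0$ and $\gamma$ runs over the patterns without legs on the same sites. It suffices to show, for each $\gamma$, that
\begin{equation}
\sum_{\sigma\text{ coloring both }\alpha\text{ and }\gamma}\eps(\sigma)\,w(\sigma)^{p-1}\le0 .
\label{gamma}
\end{equation}

Start at a leg of $\alpha$ and follow chords of $\gamma$ and $\alpha$ alternately. After an odd number of chords one arrives at another leg. It has the opposite parity, so it is adjacent to the first, and it has the opposite sign in every common coloring. Label the faces so that these two legs border $f_1$. Then every term of (\ref{gamma}) has $h(f_2)=h(f_4)$, and we normalize this value to zero. With this normalization $\eps=-h(f_1)h(f_3)$.

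These height functions all have the same parity on each interval. They are therefore closed under pointwise maximum and minimum, and they are also closed under $h\mapsto-h$.

Let $h_i$ be the value between $u_i$ and $u_{i+1}$, and insert $\sigma_i=h_i-h_{i-1}$ in (\ref{energy}). For nonadjacent intervals, the coefficient of $h_ih_j$ in $\log w$ is
\[
\frac12\log\frac{|u_i-u_j|\,|u_{i+1}-u_{j+1}|}{|u_i-u_{j+1}|\,|u_{i+1}-u_j|},
\]
which is positive by Ptolemy's theorem. For adjacent intervals, $2h_ih_{i+1}=h_i^2+h_{i+1}^2-1$. So $\log w$ is a sum of functions of one variable and of terms $h_ih_j$ with positive coefficients. It follows that $w^{p-1}$ satisfies the FKG condition.

By symmetry, $h(f_1)$ and $h(f_3)$ have mean zero. Hence their product has nonnegative mean, which is (\ref{gamma}).

\subsection*{The case $0\le p\le1$}

Let $W(k_1,k_2,k_3,k_4)$ be the sum of $w(h)^p$ over the height functions with $h(f_i)=k_i$. We call $(k_1,\dots,k_4)$ their \emph{type}. The six balanced colorings of the legs form three pairs under $\sigma\mapsto-\sigma$. The claim is therefore
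\begin{equation}
W(1,0,1,0)\le W(1,0,-1,0)+W(1,0,1,2).
\label{W}
\end{equation}

\medskip\noindent{\bf Step 1: surfaces.}
Fix integers $0<n<M$ and $R>0$. A \emph{surface} is an integer function $F(r,k)$, for $0\le r\le R$ and $k\in\mathbb Z$, with $F(r,k+M)=F(r,k)+n$, such that the differences
\[
F(r,k)-F(r,k-1),\qquad F(r,k)-F(r+1,k),\qquad F(r+1,k)-F(r,k-1)
\]
lie in $\{0,1\}$. These conditions are attached to the edges of a triangular lattice on a cylinder; surfaces are the height functions of its lozenge tilings. The difference of two surfaces is a function on the cylinder that changes by at most one along each edge.

In each row, the $n$ places where $F$ increases define a set of $M$th roots of unity. From one row to the next, each point stays or advances one step, without collisions. This transfer matrix is primitive. The determinant (\ref{slater}) is an eigenfunction of the product over $a$ of $1+(\text{shift of }\theta_a)$, so $\Delta$ is its positive eigenvector. If the boundary row $F(0,\cdot)$ is prescribed and defines the set $A$, the Perron--Frobenius theorem gives
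\begin{equation}
\#\{\text{surfaces}\}\sim C\Lambda^R\,\Delta(A)\qquad(R\to\infty),
\label{count}
\end{equation}
with $C,\Lambda>0$ independent of $A$.

Surfaces are closed under pointwise maximum and minimum. The Holley--Preston theorem \cite{HP} states that probability measures on a finite distributive lattice satisfying $\pi_1(a\wedge b)\pi_2(a\vee b)\ge\pi_1(a)\pi_2(b)$ have a coupling with $a\le b$. So two uniformly random surfaces with ordered boundary rows can be coupled so as to be ordered everywhere.

\medskip\noindent{\bf Step 2: boundary rows.}
Put $t=\sqrt p\le1$ and $s=n/M$. We shall first let $R\to\infty$, and then $M\to\infty$ with $s\to1/\sqrt3$. The symbol $o(1)$ refers to this iterated limit.

Identify $k\bmod M$ with $e^{2\pi ik/M}$, and mark the lattice point nearest to each $u_i$. Given a height function $h$, let $\tilde h(k)$ be its value at an unmarked point, and the mean of its two adjacent values at a marked point. For $c\in\{0,\frac12\}$, let $\Omega_c(h)$ be the set of pairs $(F,F')$ of surfaces with
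\begin{equation}
F(0,k)=\Bigl\lfloor sk+c+\tfrac t2\tilde h(k)\Bigr\rfloor,\qquad
F'(0,k)=\Bigl\lfloor sk+c-\tfrac t2\tilde h(k)\Bigr\rfloor .
\label{rows}
\end{equation}
For large $M$ these rows are admissible, because the arguments of the floors have increments in $[s-\frac14,s+\frac14]\subset(0,1)$.

We claim that if $h$ and $h'$ are height functions with $|h|=|h'|$, then
\begin{equation}
\frac{|\Omega_c(h)|}{|\Omega_c(h')|}=\frac{w(h)^p}{w(h')^p}+o(1).
\label{ratio}
\end{equation}
Write $h=h^{(1)}+h^{(2)}$ and $h'=h^{(1)}-h^{(2)}$. The supports of $h^{(1)}$ and $h^{(2)}$ on the circle are separated by intervals on which $h=0$. Split the boundary difference $F(0,\cdot)-F'(0,\cdot)$ for $h$ accordingly as $q^{(1)}+q^{(2)}$, and regard these as step functions on the circle.

Passing from $h$ to $h'$ exchanges the two boundary rows on the support of $q^{(2)}$. This preserves the union and the intersection of the two point sets. By (\ref{count}) and (\ref{energy}), the logarithm of the left side of (\ref{ratio}) tends, as $R\to\infty$, to
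\[
\iint\log|u-u'|\;dq^{(1)}(u)\,dq^{(2)}(u').
\]

Since $s$ tends to an irrational number, Weyl's criterion shows that $sk\bmod1$ becomes equidistributed as $k$ ranges over any fixed arc. Hence the uniformly bounded functions $q^{(j)}$ converge weakly to $t\,h^{(j)}$ as $M\to\infty$. Their supports stay a positive distance apart, and away from the diagonal the logarithm is smooth. After integrating by parts in both variables we can pass to the limit. The result is
\[
t^2\iint\log|u-u'|\;dh^{(1)}(u)\,dh^{(2)}(u')=p\log\frac{w(h)}{w(h')},
\]
by (\ref{energy}) again. This proves (\ref{ratio}).

\medskip\noindent{\bf Step 3: reflection.}
Draw the cylinder as an annulus outside the disc, with its boundary row on the circle and the marked points moved to the $u_i$. Add one vertex for each face of $\alpha$. Join adjacent faces, and join each face to the lattice points on its border, so that a marked point is joined to two faces. This gives a planar graph $\Gamma$, in which the cycle $f_1f_2f_3f_4$ bounds a region containing no other vertex or edge.

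For $(F,F')\in\Omega_c(h)$, give each face vertex the value $h$ and each lattice vertex the value $F-F'$. No edge of $\Gamma$ joins a positive to a negative vertex. For an edge between a face and the boundary row, this holds because $F-F'$ is either zero there or has the sign of $\tilde h$.

Let $h$ have type $(1,0,1,0)$ and let $(F,F')\in\Omega_0(h)$. Let $\mathcal C$ be the connected component of $f_3$ among the positive vertices. All vertices outside $\mathcal C$ that are adjacent to it have value zero. Change the sign of $h$ on the faces in $\mathcal C$, and exchange $F$ and $F'$ on the lattice vertices in $\mathcal C$. We obtain a height function $h'$ with $|h'|=|h|$ and two new surfaces.

The new surfaces satisfy (\ref{rows}) for $h'$. Indeed, if a boundary point is joined to a face in $\mathcal C$, then $\tilde h$ changes sign there. The point either lies in $\mathcal C$ or has $F=F'$, so in both cases its two values are exchanged. A boundary point that is joined to no face in $\mathcal C$ does not lie in $\mathcal C$, and nothing changes there.

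The map is injective, since $\mathcal C$ can be recovered as the component of $f_3$ among the negative vertices. If $f_1\notin\mathcal C$, then $h'$ has type $(1,0,-1,0)$. Let $b(h)$ be the probability, for a uniform element of $\Omega_0(h)$, that no positive path joins $f_1$ and $f_3$. Summing over height functions with one fixed absolute value, we get
\[
\sum_{h\text{ of type }(1,0,1,0)}|\Omega_0(h)|\,b(h)\ \le\sum_{h'\text{ of type }(1,0,-1,0)}|\Omega_0(h')| .
\]
Apply (\ref{ratio}) and then sum over the finitely many absolute values. This yields
\begin{equation}
\sum_{h\text{ of type }(1,0,1,0)}w(h)^p\,b(h)\ \le\ W(1,0,-1,0)+o(1).
\label{first}
\end{equation}

Now repeat the argument for $1-h$, which has type $(0,1,0,1)$, using $c=\frac12$ and the component of $f_4$. Let $\hat b(h)$ be the probability, for a uniform element $(\hat F,\hat F')$ of $\Omega_{1/2}(1-h)$, that no positive path joins $f_2$ and $f_4$. Since $W(0,1,0,-1)=W(1,0,1,2)$, we find
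\begin{equation}
\sum_{h\text{ of type }(1,0,1,0)}w(h)^p\,\hat b(h)\ \le\ W(1,0,1,2)+o(1).
\label{second}
\end{equation}

\medskip\noindent{\bf Step 4: the two paths cannot coexist.}
By (\ref{rows}),
\[
\hat F'(0,k)=\Bigl\lfloor sk+\tfrac t2\tilde h(k)+\tfrac{1-t}2\Bigr\rfloor,\qquad
\hat F(0,k)-1=\Bigl\lfloor sk-\tfrac t2\tilde h(k)-\tfrac{1-t}2\Bigr\rfloor .
\]
Because $t\le1$, we have $F\le\hat F'$ and $\hat F-1\le F'$ on the boundary row. By Step 1, each of these two pairs of surfaces has a coupling for which the inequality holds everywhere. Take the two couplings independent. Then $(F,F')$ and $(\hat F,\hat F')$ are each uniformly distributed, and
\[
(F-F')+(\hat F-\hat F')\le1
\]
at every lattice vertex. At a face vertex the two values $h$ and $1-h$ add up to one. So no vertex of $\Gamma$ is positive in both systems.

By planarity, a path from $f_1$ to $f_3$ and a path from $f_2$ to $f_4$ must share a vertex. The two positive paths therefore cannot both exist, and
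\[
b(h)+\hat b(h)\ge1 .
\]
Adding (\ref{first}) and (\ref{second}) and taking the limit gives (\ref{W}). This completes the proof of the Proposition. \qed

\end{document}
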